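# A nearly smallest exact relaxation of the constrained $\ell_2-\ell_0$ problem

Claude

*Autonomous unpublished manuscript*

**Abstract** We study relaxations of least squares under a $k$-sparse constraint in which the columns of the observation matrix are normalized and the constraint is replaced by a penalty depending neither on the matrix nor on the data. We call such a penalty exact if, for all matrices and data, it preserves the minimum value and creates no strict local minimizer that violates the constraint. The penalty $Q$ obtained from the convex envelope in the orthogonal case is known not to be exact. We determine how much it has to be raised, at every point and up to an absolute constant. The continuous penalty $R=\min(P,2Q)$, where $2P$ is the total variance of priority sampling, is exact. For $k\ge2$ it lies between the penalties $Q$ of orders $k$ and $k-1$. Conversely, every non-negative lower semi-continuous exact penalty is at least $Q+c(R-Q)$, where the small constant $c>0$ is independent of the point, of the dimension and of $k$. We also obtain two-sided bounds on which local minimizers with $k$ non-zero entries such a penalty can eliminate.

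**Keywords** $\ell_0$ problem · sparse modelling · exact relaxation · lower bound · priority sampling

## 1 Introduction

Given $A\in\mathbb R^{M\times N}$, $d\in\mathbb R^M$ and $1\le k<N$, the constrained $\ell_2-\ell_0$ problem is the minimization of

$$G_k(x)=\tfrac12\|Ax-d\|^2+\iota_{\Sigma_k}(x),\qquad \Sigma_k=\{x\in\mathbb R^N:\|x\|_0\le k\},\tag{1}$$

where $\iota_{\Sigma_k}$ is $0$ on $\Sigma_k$ and $+\infty$ elsewhere. A relaxation replaces the indicator by a finite penalty $\Phi$:

$$G_\Phi(x)=\tfrac12\|Ax-d\|^2+\Phi(x).$$

A small penalty is desirable, since it eliminates more local minimizers of (1). A penalty that is too small creates minimizers outside $\Sigma_k$. We ask how small $\Phi$ can be, and first review what is known.

*Relaxations of the penalized problem* When the indicator is replaced by $\lambda\|x\|_0$, the CEL0 penalty [13] gives an exact relaxation that depends on $A$ only through the norms of its columns. It comes from the convex envelope in the orthogonal case, and it is the lower limit of the class of separable exact penalties described in [14]. Extensions to non-quadratic data terms are given in [11].

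*Relaxations of the constrained problem* Bechensteen, Blanc-Féraud and Aubert [2] asked whether the same construction works for (1). It gives

$$Q(x)=\frac1{2T}\Big(\sum_{i>k-T}|x_i^\downarrow|\Big)^2-\frac12\sum_{i>k-T}|x_i^{\downarrow}|^2.\tag{2}$$

Here $x^\downarrow$ is $x$ sorted by decreasing magnitude, $|x_0^\downarrow|=\infty$, and $T\in\{1,\dots,k\}$ is the smallest integer such that $\frac1T\sum_{i>k-T}|x_i^\downarrow|$ lies between $|x^\downarrow_{k-T+1}|$ and $|x^\downarrow_{k-T}|$. The function $2Q+\|\cdot\|^2$ is the squared $k$-support norm [1].

An example in [2] shows that $G_Q$ is not exact. Carlsson [5] proved that $\gamma Q$ preserves the global minimizers and adds no local one when $\gamma>\|A\|^2$. With normalized columns, $\|A\|^2$ can be as large as $N$. The minimizers of $G_Q$ are studied in [6] under additional assumptions on $A$. The trimmed lasso [4] preserves the global minimizers for a weight that depends on the data. None of these results bounds an arbitrary exact penalty from below.

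*Unbiased sampling* Priority sampling [9] replaces a vector by a random $k$-sparse vector with the same mean and uncorrelated entries. Szegedy [15] proved that its total variance is at most that of optimal independent sampling with one sample fewer. To our knowledge, this variance has not been used as a penalty.

*Contributions and outline* We use the following notions.

**Definition 1** A *penalty* is a lower semi-continuous function $\Phi:\mathbb R^N\to[0,\infty)$ that vanishes on $\Sigma_k$. It is *exact* if, for every $M$, every $A\in\mathbb R^{M\times N}$ with unit columns and every $d$,

1. $\inf G_\Phi=\min G_k$;
2. every strict local minimizer of $G_\Phi$ belongs to $\Sigma_k$.

It is *strongly exact* if, in addition, all local minimizers of $G_\Phi$ belong to $\Sigma_k$.

For a strongly exact penalty, $G_\Phi$ and $G_k$ have the same global minimizers, and every local minimizer of $G_\Phi$ is one of $G_k$.

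In Section 2 we define an explicit continuous penalty $R=\min(P,2Q)$. We prove that $R$ is exact and that $\gamma R$ is strongly exact for every $\gamma>1$ (Theorem 1). Section 3 contains the main result (Theorem 2), a matching lower bound. Together they give, for an absolute constant $c>0$ and for all $N$, $k$ and $x$,

$$c\,\big(R(x)-Q(x)\big)\ \le\ \inf_{\Phi\text{ exact}}\Phi(x)-Q(x)\ \le\ R(x)-Q(x).$$

No symmetry, homogeneity or smoothness of $\Phi$ is assumed. The lower bound concerns penalties that work for all normalized matrices, and not those tailored to one matrix. The constant given by our proof is very small and has not been optimized. Section 4 treats the elimination of local minimizers, with the explicit constant $1/80$.

*Notations and Assumption*

- The columns $a_i$ of $A$ have norm 1. This can be arranged by rescaling $x$ [2, Proposition 1].
- $e_i$ is the $i$-th basis vector, $\mathbf 1_n$ is the vector of $n$ ones, and $s_+=\max(s,0)$.
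- $\phi_\eta(s)=\int_0^\eta\min(t,s)\,dt=\frac12\big(\eta^2-(\eta-s)_+^2\big)$, for $s\ge0$, is the CEL0 function with threshold $\eta$.
- For $p\in[0,1]^N$, the $\xi_i$ are independent Bernoulli variables with means $p_i$. We put $X=\sum_i\xi_i$, $X_i=X-\xi_i$, $X_{ij}=X-\xi_i-\xi_j$ and
$$\mu=\sum_ip_i-k,\quad V=\sum_ip_i(1-p_i),\quad J^+=\mathbb E(X-k)_+,\quad J^-=\mathbb E(k-X)_+.$$
Thus $J^+-J^-=\mu$.
- For $x\in\mathbb R^N$ and a *level* $t>0$, we put $p_i(x,t)=\min(1,|x_i|/t)$. A subscript $t$, as in $\mu_t$ or $\mathbb P_t$, means that $p=p(x,t)$.

## 2 An exact relaxation

### 2.1 Preliminary results

**Lemma 1** *Let $x\notin\Sigma_k$. The function $t\mapsto\mu_t$ has a unique zero $\tau=\tau(x)$, and*
$$T=k-\#\{i:|x_i|\ge\tau\}=\sum_{|x_i|<\tau}|x_i|/\tau.$$
*At least two entries satisfy $0<|x_i|<\tau$, and*

$$Q(x)=\frac12\sum_i|x_i|(\tau-|x_i|)_+=\sum_i\phi_\tau(|x_i|)-\frac{k\tau^2}2=\int_0^\infty t\,(\mu_t)_+\,dt.\tag{3}$$

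*Proof* The function $\mu_t$ is a positive constant up to the smallest non-zero $|x_i|$. It then decreases strictly and continuously to $-k$.

An integer $T$ satisfies the two inequalities following (2) exactly when $|x^\downarrow_{k-T+1}|\le\tau\le|x^\downarrow_{k-T}|$, and then $T\tau=\sum_{i>k-T}|x_i^\downarrow|$. The smallest such integer is the stated one. Since $T\ge1$ is a sum of numbers less than 1, at least two of them are non-zero. Substitution in (2) gives the first two equalities in (3). The third follows from the definition of $\phi_\tau$. □

The integrand in (3) is $t(\mathbb E_tX-k)_+$. We move the expectation outside the positive part and define

$$P(x)=\int_0^\infty t\,\mathbb E_t(X-k)_+\,dt,\qquad R(x)=\min\big(P(x),2Q(x)\big).\tag{4}$$

This form is suggested by the prevailing-cost argument for index policies; see [10]. Both functions vanish on $\Sigma_k$ and are homogeneous of degree 2. Jensen's inequality gives $P\ge Q$.

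If $k=1$, then $J^+\ge p_ip_j$ for $i\ne j$. Hence $P=\infty$ outside $\Sigma_1$ and $R=2Q$.

**Lemma 2** *Let $k\ge2$. Then $P$ is finite and continuous, and*

$$P(x)=P(x-x_ie_i)+\int_0^\infty\min(t,|x_i|)\,\mathbb P_t(X_i\ge k)\,dt.\tag{5}$$

*For $x_i>0$,*

$$\partial_iP(x)=\int_{x_i}^\infty\mathbb P_t(X_i\ge k)\,dt,\qquad\partial_i^2P(x)=-\mathbb P_{x_i}(X_i\ge k).\tag{6}$$

*In particular, $G_P$ is convex in each coordinate.*

*Proof* We have $J^+=\mathbb E(X_i-k)_++p_i\mathbb P(X_i\ge k)$, which gives (5). The function $\mathbb P_t(X_i\ge k)$ is continuous, does not depend on $x_i$, and is at most $\min(1,(\|x\|_1/t)^k)$. Applying (5) to each coordinate in turn gives finiteness, and continuity follows by dominated convergence. Differentiating (5) gives (6). Finally, $\partial_i^2P\ge-1$ and the kink at $x_i=0$ is convex. □

**Proposition 1** *Let $k\ge2$, and let $Q_{k-1}$ be (2) with $k-1$ in place of $k$. Then $Q\le R\le P\le Q_{k-1}$. Moreover,*

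$$Q(\mathbf 1_N)=\frac{N(N-k)}{2k},\qquad P(\mathbf 1_N)=\frac{N(N-k)}{2(k-1)}.\tag{7}$$

*Proof* We may take $x\ge0$ and $x\notin\Sigma_k$. Let the $u_j$ be independent and uniform on $(0,1)$, and let $\theta_i$ be the $k$-th largest of the $x_j/u_j$, $j\ne i$. Then $\mathbb P_t(X_i\ge k)=\mathbb P(\theta_i\ge t)$. Euler's identity and (6) give

$$2P(x)=\sum_ix_i\,\mathbb E(\theta_i-x_i)_+.$$

This is the total variance of priority sampling with $k$ samples; see [9] or [8, Section 2]. Szegedy's theorem [15, Theorem 2] bounds it by the total variance of threshold sampling with expected size $k-1$. The latter is $\sum_ix_i(\tau'-x_i)_+$, where $\sum_i\min(1,x_i/\tau')=k-1$. By (3) it equals $2Q_{k-1}(x)$.

For $x=\mathbf 1_N$, the variable $1/\theta_i$ is the $k$-th smallest of $N-1$ uniform variables. Hence $\mathbb E\theta_i=(N-1)/(k-1)$, which gives $P(\mathbf 1_N)$. The value of $Q$ follows from (3) with $\tau=N/k$. □

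### 2.2 The exactness of $R$

**Theorem 1** *The penalty $R$ is continuous and exact. For every $\gamma>1$, the penalty $\gamma R$ is strongly exact.*

*Proof* Continuity follows from Lemma 2 and the continuity of $Q$ [2, Lemma 4]. Let $\gamma\ge1$, $\varepsilon\ge0$ and $G=G_{\gamma R}+\frac\varepsilon2\|\cdot\|^2$. Let $x\notin\Sigma_k$. We bound $G$ from above along a line, by a function equal to $G$ at $x$.

**a) $R(x)=2Q(x)$.** We move two coordinates, as in [6]. Take $i\ne j$ with $0<|x_i|,|x_j|<\tau$, and put $v=\operatorname{sign}(x_i)e_i-\operatorname{sign}(x_j)e_j$. For small $s$ we have $\tau(x+sv)=\tau(x)$. By (3), $Q(x+sv)$ is then an affine function of $s$ minus $s^2$. Replacing $R$ by $2Q$ in $G$ gives a quadratic upper bound with second derivative
$$\|Av\|^2-4\gamma+2\varepsilon\le4(1-\gamma)+2\varepsilon.$$

**b) $R(x)=P(x)$.** Here $k\ge2$. Let $x_i$ be a non-zero entry of smallest magnitude, say $x_i>0$. Replace $R$ by $P$ in $G$ and vary the $i$-th coordinate. This upper bound is of class $C^2$ on $(0,\infty)$. At least $k$ other entries have magnitude at least $x_i$. By (6), the second derivative on $(0,x_i]$ is therefore $1-\gamma+\varepsilon$.

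If $\gamma=1$ and $\varepsilon=0$, the upper bound is either concave, or differentiable and affine on one side of $x$. So $x$ is not a strict local minimizer of $G$. If $\gamma>1+\varepsilon$, the second derivative is negative and $x$ is not a local minimizer.

For $0<\varepsilon<\gamma-1$, the coercive function $G$ thus attains its minimum in $\Sigma_k$, so $G\ge\min G_k$ everywhere. Letting $\varepsilon\to0$ gives condition 1 for $\gamma R$. Letting $\gamma\to1$ gives it for $R$. □

## 3 A lower bound for every exact relaxation

From now on, $\Phi$ is an exact penalty and $x^0\notin\Sigma_k$. For $\theta>0$ the penalty $\theta^{-2}\Phi(\theta\,\cdot)$ is also exact, so we may assume $\tau(x^0)=1$. Then

$$P(x^0)-Q(x^0)=\Gamma^-+\Gamma^+,\qquad\Gamma^-=\int_0^1tJ_t^-\,dt,\quad\Gamma^+=\int_1^\infty tJ_t^+\,dt,\tag{8}$$

where the integrands are taken at $x^0$. We treat the two terms separately.

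### 3.1 Barriers, preliminaries

We use a comparison argument in the spirit of viscosity solutions [7]. For the convex envelope, this point of view is due to Oberman [12].

**Definition 2** A bounded continuous function $U:\mathbb R^N\to\mathbb R$ is a *barrier* if $U\le0$ on $\Sigma_k$ and, for every $x\notin\Sigma_k$, there are a vector $w$ and a symmetric matrix $B\preceq\mathrm{Id}$ with non-negative diagonal such that

$$U(x+h)\ge U(x)+\langle w,h\rangle-\tfrac12\langle h,(\mathrm{Id}-B)h\rangle-o(\|h\|^2).\tag{9}$$

**Lemma 3** *$\Phi\ge U$ for every barrier $U$.*

*Proof* Suppose not. For some $\varepsilon\in(0,1)$, the function $\Phi-(1-\varepsilon)U+\frac\varepsilon4\|\cdot\|^2$ takes a negative value. It is lower semi-continuous, coercive, and non-negative on $\Sigma_k$. It therefore has a minimizer $x\notin\Sigma_k$. By (9), for some vector $w'$,

$$\Phi(x+h)\ge\Phi(x)+\langle w',h\rangle-\tfrac12\langle h,Kh\rangle-o(\|h\|^2),\qquad K=(1-\varepsilon)(\mathrm{Id}-B)+\tfrac\varepsilon2\mathrm{Id}.$$

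The matrix $K$ is positive definite and $K_{ii}\le1-\varepsilon/2$. Hence $A=(K+\operatorname{diag}(1-K_{ii}))^{1/2}$ is invertible and has unit columns. Choose $d$ with $A^T(Ax-d)=-w'$. Then
$$G_\Phi(x+h)\ge G_\Phi(x)+\tfrac\varepsilon4\|h\|^2-o(\|h\|^2).$$
So $x$ is a strict local minimizer outside $\Sigma_k$, a contradiction. □

We build barriers level by level. Given $x$, let $\Pi_t$ be the projection onto the coordinates with $|x_i|<t$.

**Lemma 4** *Let $0<a<b$. Let $u:[0,1]^N\to\mathbb R$ be continuous, with $u(p)\le0$ when $\|p\|_0\le k$. Suppose that a vector $g(p)$ and a symmetric matrix $B(p)$, both bounded Borel functions of $p$, satisfy the following conditions.*

*(H1) Whenever $p,p+\zeta\in[0,1]^N$,*
$$u(p+\zeta)\ge u(p)+\langle g(p),\zeta\rangle+\tfrac12\langle\zeta,B(p)\zeta\rangle-\omega_p(\zeta)\|\zeta\|^2,$$
*where $\omega$ is bounded and, for each $p$, $\omega_p(\zeta)\to0$ as $\zeta\to0$.*

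*(H2) $-a/b\le g_i(p)\le1$ and $B_{ii}(p)\ge0$.*

*(H3) For every $x$, $\ \bar B:=\int_a^b\Pi_tB(p(x,t))\Pi_t\,\frac{dt}t\preceq\mathrm{Id}$.*

*Then $U(x)=\int_0^at\mu_t\,dt+\int_a^bt\,u(p(x,t))\,dt$ is a barrier.*

*Proof* Only (9) needs a proof. By symmetry we take $x\ge0$. Put $g_t=\mathbf 1_N$ for $t<a$ and $g_t=g(p(x,t))$ for $t\ge a$.

Suppose first that $x+h\ge0$, and let $\zeta_t=p(x+h,t)-p(x,t)$. A direct computation gives

$$t\zeta_t=\Pi_th-\Delta(t),\qquad\Delta_i(t)\ge0,\qquad\int_0^\infty\Delta_i(t)\,dt=\tfrac12h_i^2,$$

where $\Delta_i$ is supported between $x_i$ and $x_i+h_i$. The entries of $g_t$ are at most 1, so

$$\int_0^bt\langle g_t,\zeta_t\rangle\,dt\ge\langle w,h\rangle-\tfrac12\|h\|^2,\qquad w=\int_0^b\Pi_tg_t\,dt.$$

On $[a,b]$ we have $\|\zeta_t\|\le\|h\|/a$. For each $t$ different from all the $x_i$, we have $\zeta_t=\Pi_th/t$ once $h$ is small. By dominated convergence, the other terms of (H1) contribute $\frac12\langle h,\bar Bh\rangle+o(\|h\|^2)$. This proves (9), with the matrix $\bar B$, when $x+h\ge0$.

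For a general small $h$, replace $h_i$ by $|h_i|$ wherever $x_i=0$. This leaves $U(x+h)$ unchanged and changes the quadratic term by $O(\|h\|\sum_{x_i=0}|h_i|)$. At these coordinates $w_i\ge a-(b-a)a/b>0$, so the terms $w_i|h_i|$ absorb the change. Thus (9) holds with these entries of $w$ set to zero. □

### 3.2 The levels below the threshold

In this subsection $J=J^-$. As a polynomial in $p$, it has partial derivatives $-\mathbb P(X_i\le k-1)$. Its Hessian $H$ is given by

$$H_{ii}=0,\qquad H_{ij}=\mathbb P(X_{ij}=k-1)\quad(i\ne j).$$

The natural choice $u=\mu+cJ$ satisfies (H1) and (H2). However, many small entries give $H$ a large eigenvalue, so that (H3) would force $c$ to depend on $N$. We will remove this eigenvalue at the price of a negative diagonal on the small entries, and restore the diagonal with a convex correction.

We write $\pi_l=\mathbb P(X=l)$, $F=\mathbb P(X\le k-1)$ and $\sigma=\sqrt{1+V}$. We recall that $\mathbb E(X-\mathbb EX)^4\le3V^2+V$.

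**Lemma 5** *If $F>0$, then*

$$\max_{l\le k-1}\pi_l\le\frac{4F^{3/4}}\sigma,\qquad J\ge\frac{\sigma F^{5/4}}8,\qquad\mu_+\le\sqrt{V/F},\qquad\pi_k\le\frac{\pi_{k-1}}F.$$

*Proof* Let $l\le k-1$. If $V\le1$, the first bound follows from $\pi_l\le F$. Let $V\ge1$. We have
$$\mathbb E[(p_i-\xi_i)1_{X\le l}]=p_i(1-p_i)\mathbb P(X_i=l),\qquad\pi_l\le\mathbb P(X_i=l)+\mathbb P(X_i=l-1).$$
Summing over $i$ and using Hölder's inequality,

$$V\pi_l\le\mathbb E\big[(\mathbb EX-X)(1_{X\le l}+1_{X\le l-1})\big]\le2F^{3/4}(4V^2)^{1/4}.$$

This gives the first bound.

Let $\pi^*=\max_{l\le k-1}\pi_l$. For $y\ge0$ we have $\mathbb P(k-X>y)\ge F-y\pi^*$. Integration gives $J\ge F^2/(2\pi^*)$, and hence the second bound. The third is Chebyshev's inequality.

The law of a Bernoulli sum is log-concave, so $\pi_k\pi_l\le\pi_{k-1}\pi_{l+1}$ for $l\le k-1$. Summing over $l$ gives the last bound. □

Let $\nu_n=(n+1)2^{-n}$ for $n\ge0$. Then $\sum_n\nu_n=4$ and $\nu_{n+1}\le\nu_n\le2\nu_{n+1}$. We define

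$$\rho=\sum_n\nu_n\pi_{k-1-n},\qquad\rho_j=\sum_n\nu_n\mathbb P(X_j=k-1-n),$$
$$Y=\sum_{j:\,p_j<1}p_j\rho_j,\qquad Y_i=\sum_{j:\,p_j<1}p_jH_{ij}.$$

When $F>0$ we put $\bar\rho=\rho F^{-1/12}$. Lemma 5 gives

$$0<\rho\le\bar\rho\le16F^{2/3}/\sigma.\tag{10}$$

**Lemma 6** *Let $F>0$, $0<\eta\le\frac14$ and $D=\{i:p_i<\eta\}$. There is a positive semi-definite matrix $\Theta$, zero outside $D\times D$ and with $\Theta_{ii}\le4$, such that for every $\zeta$ supported on $\{i:p_i<1\}$,*

$$\langle\zeta,(H-4\bar\rho\,\Theta)\zeta\rangle\le\sum_i\Big[4+4Y_i+32Y\big(F^{-11/12}+\eta^{-1}F^{-1/12}\big)\Big]\zeta_i^2.$$

*Proof* Let $S=\{i:p_i\le\frac14\}$ and $L=\{i:\frac14<p_i<1\}$. For $i\in S$, expand

$$\frac1{1-p_i+p_iz}=\sum_{l\ge0}\alpha_{il}z^l,\qquad\alpha_{il}=\frac{(-p_i)^l}{(1-p_i)^{l+1}},\qquad|\alpha_{il}|\le\tfrac43\,3^{-l}.$$

Put $s_l=\sum_{i\in S}\alpha_{il}\zeta_i$ and $q(\zeta)=\sum_l4^ls_l^2$. The form $q$ is positive semi-definite, its diagonal entries are at most $16/5$, and $|s_l|\le2^{-l}\sqrt{q(\zeta)}$. Let $\Theta$ be the matrix of $\zeta\mapsto q(\zeta_D)$, where $\zeta_D$ is the restriction of $\zeta$ to $D$. We bound the blocks of $\langle\zeta,H\zeta\rangle$ in turn.

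**a) The block $S\times S$.** Dividing generating functions gives, for $i\ne j$ in $S$,
$$H_{ij}=\sum_{l,m}\alpha_{il}\alpha_{jm}\pi_{k-1-l-m}.$$
For $i=j$ the right-hand side has absolute value at most 4. The block therefore contributes at most $\rho\,q(\zeta)+4\|\zeta\|^2$.

**b) The blocks $S\times L$ and $L\times S$.** For $i\in S$ and $j\in L$ we have $H_{ij}=\sum_l\alpha_{il}\mathbb P(X_j=k-1-l)$. These blocks contribute at most

$$2\sqrt{q(\zeta)}\sum_{j\in L}\rho_j|\zeta_j|\le\bar\rho\,q(\zeta)+\bar\rho^{-1}\|\zeta\|^2\sum_{j\in L}\rho_j^2.$$

For $j\in L$ we have $\mathbb P(X_j=l)\le4\pi_{l+1}$. By Lemma 5, $\rho_j\le4(\pi_k+\rho)\le8\rho/F$. Also $\sum_{j\in L}\rho_j\le4Y$. The last term above is thus at most $32YF^{-11/12}\|\zeta\|^2$.

**c) The block $L\times L$.** Its entries are non-negative and its $i$-th row sum is at most $4Y_i$. It contributes at most $\sum_i4Y_i\zeta_i^2$.

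It remains to bound $(\rho+\bar\rho)q(\zeta)$. Bounding the largest eigenvalue by the trace, we get

$$(\rho+\bar\rho)q(\zeta)\le4\bar\rho\,q(\zeta_D)+4\bar\rho\,q(\zeta_{S\setminus D})\le4\bar\rho\langle\zeta,\Theta\zeta\rangle+16\bar\rho\,\#(S\setminus D)\,\|\zeta\|^2.$$

Conditioning on $\xi_i$ and using $\nu_n\le2\nu_{n+1}$ gives $\rho\le2\rho_i$. Since $p_i\ge\eta$ on $S\setminus D$, we obtain $\rho\,\#(S\setminus D)\le2Y/\eta$. This gives the remaining term. □

We now define the correction. Let $\varepsilon_0=2^{-52}$ and $\Lambda=\varepsilon_0^{-3/2}$. Let $\chi(w)=1+w$ for $w\le1$ and $\chi(w)=2\sqrt w$ for $w\ge1$. This function is concave, with $\chi'(w)=\max(1,w)^{-1/2}$. For $0<\eta\le\frac14$, put

$$W_\eta(p)=\frac1\eta\Big(\sum_i\phi_\eta(p_i)-\frac{k\eta^2}2\Big),\qquad\psi_\eta=(1+\eta^{1/8})J-\Lambda\eta^2\chi(W_\eta),$$

and put $\psi_0=J$. Since $|W_\eta|\le N$, the function $\psi_\eta(p)$ is jointly continuous.

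Let $\eta(p)$ be the largest maximizer of $\eta\mapsto\psi_\eta(p)$ on $[0,\frac14]$. It is upper semi-continuous, and hence Borel. Let $r(p)=\Lambda\eta\,\chi'(W_\eta(p))\in[0,\Lambda]$ at $\eta=\eta(p)$, with $r=0$ if $\eta(p)=0$.

For $s\in[0,1]$, the cases $s\le\eta$ and $s\ge\eta$ give $0\le\phi_\eta(s)-s\eta^2/2\le\eta s(1-s)$. Therefore

$$\eta\mu/2\le W_\eta\le V+\eta\mu/2.\tag{11}$$

Since $J\ge\max(0,-\mu)$ and $\chi(w)\ge\min(w,0)$, it follows that

$$\psi_\eta\le(1+\eta^{1/8}+\Lambda\eta^3)J.\tag{12}$$

**Lemma 7** *If $F>0$, then $\eta(p)\ge4^{-8}\varepsilon_0F^{2/3}$ and $r(p)\ge32\bar\rho$.*

*Proof* Let $\eta_0=\varepsilon_0F^{2/3}$ and $\eta_1=4^{-8}\eta_0$. For $\eta\le\eta_0$, Lemma 5 gives

$$1+V+\eta\mu_+\le1+V+\sqrt V\le2\sigma^2.\tag{13}$$

With (11), this yields $\chi(W_{\eta_0})\le3\sigma$. Using Lemma 5 again,

$$\Lambda\eta_0^2\chi(W_{\eta_0})\le3\varepsilon_0^{1/2}\sigma F^{4/3}\le\tfrac1{16}\varepsilon_0^{1/8}\sigma F^{4/3}\le\tfrac12\eta_0^{1/8}J.$$

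Thus $\psi_{\eta_0}\ge(1+\frac12\eta_0^{1/8})J$. For $\eta<\eta_1$ we have $\Lambda\eta^3\le\eta^{1/8}$, and (12) gives $\psi_\eta\le(1+2\eta^{1/8})J<\psi_{\eta_0}$. Hence $\eta(p)\ge\eta_1$.

By (11), $r(p)\ge\Lambda\eta(1+V+\eta\mu_+)^{-1/2}$ at $\eta=\eta(p)$. This expression increases with $\eta$. By (13) and (10),

$$r(p)\ge\frac{\Lambda\eta_1}{2\sigma}=\frac{512F^{2/3}}\sigma\ge32\bar\rho.\qquad\square$$

**Proposition 2** *There is an absolute constant $c_1>0$ such that $\Phi(x^0)\ge Q(x^0)+\frac{c_1}2\Gamma^-$.*

*Proof* We apply Lemma 4 on $[a,b]=[\frac12,1]$ to

$$u=\mu+c_1\max_{0\le\eta\le1/4}\psi_\eta,\qquad0<c_1\le\frac1{2+\Lambda}.$$

If $\|p\|_0\le k$, then $\mu=-J$, and (12) gives $u(p)\le0$.

Fix $p$, and write $\eta=\eta(p)$, $r=r(p)$ and $\beta=1+\eta^{1/8}\le2$. Let $\mathrm{Id}_D$ be the projection onto $D=\{i:p_i<\eta\}$. We take

$$g_i=1-c_1\big[\beta\,\mathbb P(X_i\le k-1)+r(\eta-p_i)_+\big],\qquad B=c_1\big[\beta(H-4\bar\rho\,\Theta)+r\,\mathrm{Id}_D\big].$$

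Here $\Theta$ is the matrix constructed in Lemma 6, and its term is omitted if $F=0$. Both $g$ and $B$ are bounded and Borel.

**(H1)** We bound $u(p+\zeta)$ from below by keeping $\eta$ fixed and replacing $\chi$ by its tangent:

$$u(p+\zeta)-u(p)\ge\sum_i\zeta_i+c_1\beta\big(J(p+\zeta)-J(p)\big)-c_1r\sum_i\big(\phi_\eta(p_i+\zeta_i)-\phi_\eta(p_i)\big).$$

Each term of the last sum is at most $(\eta-p_i)_+\zeta_i$. For $i\in D$ and small $\zeta_i$, it equals $(\eta-p_i)\zeta_i-\zeta_i^2/2$. Since $J$ is a polynomial and $\Theta\succeq0$, (H1) follows.

**(H2)** We have $0\le g_i\le1$. If $F>0$ and $i\in D$, Lemma 7 gives $B_{ii}\ge c_1(r-32\bar\rho)\ge0$. In all other cases $B_{ii}\ge0$ is immediate.

**(H3)** If $F=0$, at least $k$ of the $p_i$ equal 1, so $\Pi_tH\Pi_t=0$. If $F>0$, we apply Lemma 6 with the bound on $\eta$ from Lemma 7. In both cases, for an absolute constant $C$,

$$\Pi_tB\Pi_t\preceq c_1C\operatorname{diag}\big(1+Y_i+YF^{-11/12}1_{F>0}\big).$$

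Let $\bar F=\sum_n\nu_n\mathbb P(X\le k-1-n)$, so that $F\le\bar F\le4F$. Along $p=p(x,t)$ we have $t\,dp_j/dt=-p_j1_{p_j<1}$, except at finitely many levels. Therefore

$$Y=t\frac{d\bar F}{dt},\qquad Y_i=t\frac d{dt}\mathbb P_t(X_i\le k-1).$$

It follows that

$$\int Y_i\frac{dt}t\le1,\qquad\int_{F>0}YF^{-11/12}\frac{dt}t\le4^{11/12}\int_0^4f^{-11/12}df=48.$$

Thus $\bar B\preceq50\,c_1C\,\mathrm{Id}$, and (H3) holds for a small absolute $c_1$.

Since $u\ge\mu+c_1J$, Lemma 3 and (3) give
$$\Phi(x^0)\ge Q(x^0)+c_1\int_{1/2}^1tJ_t^-\,dt.$$
The function $tJ_t^-$ is non-decreasing, so the integral is at least $\Gamma^-/2$. □

### 3.3 The levels above the threshold

Let $I$ index $k$ entries of $x^0$ of largest magnitude, and let $O$ be its complement. We put

$$y(p)=\sum_{i\in O}p_i,\qquad m(p)=\sum_{i\in I}(1-p_i),\qquad s=\sum_{i\in O}|x_i^0|,$$

so that $\mu=y-m$. In this subsection $V$ is taken at $p(x^0,1)$, where $y=m=s$. By (3), $Q(x^0)=V/2$.

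Let $\theta=\min_{i\in I}|x_i^0|$. Then $\theta<1$ by Lemma 1, and $\theta m+(1-\theta)y\le V\le m+y$. Hence

$$s\le V\le2s.\tag{14}$$

**Lemma 8** *Let $a>0$ and suppose that $n=k-\#\{i:|x_i^0|\ge a\}\ge2$. Then, at $x^0$,*

$$\int_a^\infty tJ_t^+\,dt\le\frac{a^2}{n-1}\,\mathbb E_a\big[(X-k)_+^2\big].$$

*Proof* For $t\ge a$ and $|x_i^0|<a$, the variable $\xi_i$ at level $t$ is obtained by keeping its value at level $a$ with probability $a/t$. We bound the other $k-n$ variables by 1. Given $X=k+j$ at level $a$, the value of $(X-k)_+$ at level $t$ is then at most $(\mathrm{Bin}(n+j,a/t)-n)_+$.

This vanishes if $j\le0$. For $j\ge1$, we use (7) in dimension $n+j$ with sparsity $n$, and subtract the levels below $a$:

$$\int_a^\infty t\,\mathbb E\big(\mathrm{Bin}(n+j,a/t)-n\big)_+dt=a^2\Big(\frac{(n+j)j}{2(n-1)}-\frac j2\Big)=\frac{a^2j(j+1)}{2(n-1)}\le\frac{a^2j^2}{n-1}.\qquad\square$$

**Lemma 9** *If $s\ge\frac14$, then $\min(\Gamma^+,Q(x^0))\le448\,\Gamma^-$.*

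*Proof* We have $\min(\Gamma^+,Q(x^0))\le2V/T$. For $T\ge2$ this follows from Lemma 8 with $a=1$, and for $T=1$ from $Q(x^0)=V/2$.

At level 1 we have $\mathbb EX=k$, so $J_1^-=\frac12\mathbb E|X-k|\le V\le T$. By (14), $V\ge\frac14$, and hence $\mathbb E(X-k)^4\le7V^2$. Hölder's inequality gives $V^3\le(\mathbb E|X-k|)^2\,\mathbb E(X-k)^4$. Thus $(J_1^-)^2\ge V/28$.

The function $J^-$ is 1-Lipschitz for the $\ell_1$-norm, so $J_t^-\ge J_1^--T(1/t-1)$ for $t\le1$. On the interval $1-J_1^-/(4T)\le t\le1$ we have $t\ge\frac34$ and $J_t^-\ge\frac23J_1^-$. Therefore

$$\Gamma^-\ge\frac{(J_1^-)^2}{8T}\ge\frac V{224T}.\qquad\square$$

**Proposition 3** *Suppose that $s\le\frac14$, and define $\delta>0$ by $m(p(x^0,1+\delta))=\frac12$. Then*

$$\Phi(x^0)-Q(x^0)\ge\frac{s\delta}{16}\ge\frac1{656}\min\big(\Gamma^+,Q(x^0)\big).$$

*Proof* Since $\theta<1$, the function $m_t$ increases strictly for $t\ge1$, and $m_2>\frac12$. So $\delta$ is well defined and $\delta<1$. We apply Lemma 4 on $[1,2]$ to

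$$u=\max(0,\mu,v),\qquad v=\frac14y(1-m)-\frac1{16}\sum_{i\in O}p_i(1-p_i).$$

If $\|p\|_0\le k$, then $y=0$ or $m\ge1$. Hence $u(p)=0$.

Where $v\le\mu_+$, we take $B=0$, with $g=\mathbf 1_N$ if $\mu>0$ and $g=0$ otherwise. Where $v>\mu_+$, we have $m<1$ and $y/4>y-1$, so $y<4/3$. There we take $g=\nabla v$, whose entries lie in $[-\frac1{16},\frac13]$. Writing $Z_I=\sum_{i\in I}\zeta_i$ and $Z_O=\sum_{i\in O}\zeta_i$, we define $B$ by

$$\langle\zeta,B\zeta\rangle=\tfrac12Z_OZ_I+\tfrac18\|\zeta_O\|^2-\tfrac18Z_O^2\le\tfrac12Z_I^2+\tfrac18\|\zeta\|^2.$$

Then $B\preceq\nabla^2v$ and $B$ has zero diagonal. So (H1) and (H2) hold.

For any $x$, let $n_t=\#\{i\in I:|x_i|<t\}$. Then $n_t=t\,dm_t/dt+m_t$ almost everywhere. Since $B=0$ unless $m<1$, the largest eigenvalue of $\bar B$ is at most

$$\int_{[1,2]\cap\{m_t<1\}}\Big(\frac{n_t}2+\frac18\Big)\frac{dt}t\le\frac{1+\log2}2+\frac{\log2}8<1.$$

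This proves (H3).

At $x^0$ and for $1\le t\le1+\delta$, we have $v\ge y/16=s/(16t)$. Lemma 3 gives the first inequality.

Let $n=n_{1+\delta}$ at $x^0$. Then $\frac14\le m_{1+\delta}-m_1\le n\delta$. If $n=1$, (14) gives $Q(x^0)\le s\le4s\delta$.

If $n\ge2$, we use $(X-k)_+\le\sum_{i\in O}\xi_i$. For $t\ge1$ it gives $tJ_t^+\le s$ and $\mathbb E_t(X-k)_+^2\le s+s^2\le5s/4$. Lemma 8 with $a=1+\delta$ yields

$$\Gamma^+\le s\delta+\frac{5s}{n-1}\le41s\delta.\qquad\square$$

### 3.4 The lower bound

**Theorem 2** *There is an absolute constant $c>0$ such that, for all $1\le k<N$, every exact penalty $\Phi$ satisfies*

$$\Phi(x)\ge Q(x)+c\,\big(R(x)-Q(x)\big)\qquad\text{for all }x\in\mathbb R^N.$$

*Proof* Both sides vanish on $\Sigma_k$. Otherwise we rescale so that $x=x^0$ has $\tau=1$. By (8),

$$R(x)-Q(x)=\min\big(\Gamma^-+\Gamma^+,Q(x)\big)\le\Gamma^-+\min\big(\Gamma^+,Q(x)\big).$$

Proposition 2 bounds $\Gamma^-$ by an absolute multiple of $\Phi(x)-Q(x)$. The same holds for the second term, by Lemma 9 if $s\ge\frac14$ and by Proposition 3 if $s\le\frac14$. □

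*Remark 1* The proof uses only condition 2 of Definition 1, and only for invertible $N\times N$ matrices.

### 3.5 Two examples

*A point where the constant is close to 1.* Let $N=k+1$ and $k\ge2$. Choose $A$ and $d$ with
$$A^TA=(1+\theta)\mathrm{Id}-\theta\mathbf 1_N\mathbf 1_N^T,\qquad A^Td=\beta\mathbf 1_N,$$
where $0<\theta<1/k$ and $\beta=(k+1)/k^2$. Condition 1 gives

$$\Phi(\mathbf 1_N)\ge\min G_k-\tfrac12\|A\mathbf 1_N-d\|^2=\beta N-\frac{N(1-\theta k)}2-\frac{\beta^2k}{2(1-\theta(k-1))}.$$

Letting $\theta\to1/k$ yields $\Phi(\mathbf 1_N)\ge(1+\frac1k)Q(\mathbf 1_N)$. By (7), $R(\mathbf 1_N)=(1+\frac1{k-1})Q(\mathbf 1_N)$. At this point Theorem 2 holds with $c=1-1/k$.

*Global minimizers alone do not force the bound.* Let $2\le k<N$. Let $Z$ equal $N/k$ on a uniformly random set of $k$ coordinates, and $0$ elsewhere. Its mean is $\mathbf 1_N$ and its covariance is at most $\frac{N(N-k)}{k(N-1)}\mathrm{Id}$. For all $A$ and $d$,

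$$\min G_k\le\mathbb EG_k(Z)\le\tfrac12\|A\mathbf 1_N-d\|^2+\tfrac N{N-1}Q(\mathbf 1_N).$$

We can therefore lower $R$ at the point $\mathbf 1_N$ to $\frac N{N-1}Q(\mathbf 1_N)$ and keep a penalty that satisfies condition 1. This multiplies its excess over $Q$ by $(k-1)/(N-1)$, which can be arbitrarily small. Theorem 2 is thus false without condition 2.

## 4 Application to the elimination of local minimizers

Let $\hat x$ be a local minimizer of $G_k$ whose support $I$ has exactly $k$ elements, and let $O$ be the complement of $I$. The residual $d-A\hat x$ is orthogonal to $a_i$ for $i\in I$. We put

$$\hat g=\max_{j\in O}|\langle a_j,d-A\hat x\rangle|,\qquad\hat\tau=\min_{i\in I}|\hat x_i|,\qquad\kappa=\min\Big(2\hat\tau,\ \int_0^\infty\prod_{i\in I}\min\big(1,|\hat x_i|/t\big)\,dt\Big).$$

**Theorem 3** *If $\hat g>\kappa$, then $\hat x$ is not a local minimizer of $G_R$, and hence not a global minimizer of $G_k$. If $\hat g<\hat\tau+\frac1{80}(\kappa-\hat\tau)$, then $\hat x$ is a local minimizer of $G_\Phi$ for every exact penalty $\Phi$.*

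*Proof* We rescale so that $\hat\tau=1$. Let $x\to\hat x$ with $x\notin\Sigma_k$. Eventually $\mu_t>0$ for each fixed $t<1$, and $\mu_t<0$ for each fixed $t>1$. Thus $\tau(x)\to1$.

By (3), $Q(x)\le\tau(x)\|x_O\|_1$. Keeping only the levels below $a=\min_{i\in I}|x_i|$ gives $Q(x)\ge\sum_{j\in O}\phi_a(|x_j|)$. Hence

$$Q(x)=(1+o(1))\|x_O\|_1.\tag{15}$$

By (5) and (15), $R(\hat x+he_j)\le(\kappa+o(1))|h|$ for $j\in O$. If $\hat g>\kappa$, one of the directions $\pm e_j$ decreases $G_R$. With Theorem 1, this proves the first statement.

For the second, define $\hat\delta\in(0,1]$ by $m(p(\hat x,1+\hat\delta))=\frac12$. We apply Proposition 3 to $x/\tau(x)$, for which $s\to0$ and $\delta\to\hat\delta$. With (15), it gives

$$\Phi(x)\ge\big(1+\hat\delta/16-o(1)\big)\|x_O\|_1.$$

By convexity, the data term at $x$ is at least its value at $\hat x$ minus $\hat g\|x_O\|_1$. So $\hat x$ is a local minimizer of $G_\Phi$ whenever $\hat g<1+\hat\delta/16$.

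It remains to show that $\kappa-1\le5\hat\delta$. Let $a=1+\hat\delta$ and $n=\#\{i\in I:|\hat x_i|<a\}$. Then $\frac12\le n\hat\delta/a$. If $n=1$, this gives $\hat\delta=1$, while $\kappa\le2$. If $n\ge2$, then

$$\kappa-1\le\hat\delta+\int_a^\infty(a/t)^n\,dt=\hat\delta+\frac a{n-1}\le5\hat\delta.\qquad\square$$

The necessary condition $\hat g\le2\hat\tau$ for a global minimizer already follows from the two-coordinate stationarity condition of Beck and Eldar [3]. The integral improves it when several amplitudes are comparable. For $k\ge2$ equal amplitudes it gives $\hat g\le\frac k{k-1}\hat\tau$, however coherent the columns are.

## 5 Conclusion

The penalty $Q$ becomes exact when the expectation in (3) is moved outside the positive part and the result is capped at $2Q$. For $k\ge2$, the correction is no larger than the effect of lowering $k$ by one. Among penalties that are exact for all normalized matrices and all data, it cannot be reduced at any point by more than an absolute factor. We have not determined the best value of this factor. We also have no closed form for the proximal operator of $R$, which would be useful for forward-backward algorithms.
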